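# The cost of replacing branching by lift-and-project cuts for general two-term disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor in the exponent, how many lift-and-project cuts are needed in the worst case to replace a branch-and-bound tree for a program with general two-term disjunctions and a bounded LP relaxation. Suppose the tree has $N$ leaves and proves infeasibility even when its normalized branching inequalities are relaxed by $\delta\le 1/N$. Then $(1/\delta)^{O(1+\log N/\log\log(1/\delta))}$ cuts prove infeasibility, in any dimension. For large $N$ this bound is optimal. If $1/\delta$ is polynomial in $N$, the worst case is thus $N^{\Theta(\log N/\log\log N)}$ cuts.

**Keywords** Disjunctive programming, Lift-and-project cuts, Branch-and-bound, Cutting plane proofs.

## 1 Introduction

We study disjunctive programs of the form

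$$(DP)\qquad \min\ cx \tag{1}$$
$$Ax\ge b,\quad x\ge 0 \tag{2}$$
$$d^{k,1}x\ge d^{k,1}_0\ \vee\ d^{k,2}x\ge d^{k,2}_0,\qquad k\in\Gamma, \tag{3}$$

with $\Gamma$ finite. The two hyperplanes of a disjunction need not be parallel, and they may pass through the interior of the LP relaxation $P$ defined by (2). We assume throughout that $P$ is nonempty and bounded.

A disjunction can be used for branching or for cutting [1, 2]. Kis [11] extended the cut generation method of Balas and Perregaard [3] to general two-term disjunctions. In his experiments on complementarity constraints, pure branch-and-bound was faster than both variants with cuts. This raises a question that is independent of how cuts are computed: *if a small tree solves (DP), does a short sequence of cuts solve it as well?*

For 0/1 programs with branching on variables, the answer is yes, and no more cuts are needed than the tree has nodes. This is due to Dash [9], and was extended to convex relaxations by Basu et al. [5]. For pure integer problems, Fleming et al. [10], building on Dadush and Tiwari [8], simulate trees with small branching coefficients at quasi-polynomial cost. For a formula in $n$ variables, a tree of size $s$ with coefficients at most $M$ gives a cutting plane proof of size $s(Mn)^{\log s}$. All these proofs lift cuts from faces of the relaxation, and those of [8, 10] create the faces by enumerating the integer values of a linear form. A general two-term disjunction offers neither faces nor integer values.

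Without such structure, even finite convergence is not guaranteed, see [4, 13]. Basu et al. [5, Theorems 2.4 and 2.9] give trees of constant size for which the number of cuts required is infinite, or grows linearly with a number in the data. Hence a general simulation must depend on some numerical parameter. These examples leave open whether a polynomial in that parameter and the tree size suffices.

Our parameter is the feasibility tolerance of the tree. The *violation* of a term $dx\ge d_0$ is the affine function $f(x)=d_0-dx$. We scale the terms so that $|f|\le1$ on $P$.

**Definition 1**

- A *branching tree* is a rooted binary tree in which each internal node carries a disjunction from (3), and its two outgoing edges carry the two terms.
- Fix $\delta>0$. To each leaf associate the points of $P$ at which all terms on the path to the leaf have violation at most $\delta$. The tree *proves infeasibility with tolerance* $\delta$ if all these sets are empty. It *proves the bound $z$ with tolerance* $\delta$ if $cx\ge z$ holds on all of them.
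- In a *sequence of cuts*, each inequality is valid for the points of $P$ that satisfy the earlier inequalities and one chosen disjunction. In a sequence of *$q$-fold cuts*, up to $q$ disjunctions may be chosen and imposed simultaneously for each inequality.
- A sequence *proves* infeasibility, or a bound, if the LP obtained by adding it to (2) does.

By Farkas' lemma, cuts in this sense are the lift-and-project cuts described by the Cut Generating Linear Program of the current relaxation. They include the cuts read from its simplex tableaus. The $q$-fold cuts include the multi-term cuts [14] from any partial tree with at most $q$ internal nodes.

**Main results of this paper.** Let $z_{LP}$ be the LP value, and put

$$\theta(N,\delta)=1+\frac{\log N}{\log\log(1/\delta)}.$$

**Theorem 1** *There is an absolute constant $C_1$ such that the following holds for $N\ge4$ and $0<\delta\le1/N$.*

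*(i) If a tree with at most $N$ leaves proves infeasibility with tolerance $\delta$, then at most $(1/\delta)^{C_1\theta(N,\delta)}$ cuts prove infeasibility.*

*(ii) If such a tree proves the bound $z$ with tolerance $\delta$, then for every integer $j\ge1$, at most $j\,(1/\delta)^{C_1\theta(N,\delta)}$ cuts prove the bound $z-2^{-j}(z-z_{LP})$.*

*The cuts use only disjunctions that occur in the tree.*

The numbers of variables and constraints do not enter. The theorem covers split disjunctions of mixed-integer programs as a special case.

**Theorem 2** *There are absolute constants $C_2>0$ and $N_0$ such that for $N\ge N_0$ and $0<\delta\le N^{-14}$ there is a program (DP) with the following properties.*

*(i) It has at most $N$ variables and $N$ disjunctions. Before scaling, its coefficients are $0,\pm1$, and its right-hand sides are integers of absolute value at most $1/\delta$.*

*(ii) A tree with at most $N$ leaves proves infeasibility with tolerance $\delta$.*

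*(iii) Every sequence of $\lfloor\sqrt N\rfloor$-fold cuts that proves infeasibility has length at least $(1/\delta)^{C_2\theta(N,\delta)}$.*

Applying Theorem 2 with $\lfloor N^{1/14}\rfloor$ in place of $N$, we obtain the following.

**Corollary 1** *For sufficiently large $N$ and all $0<\delta\le1/N$, the worst-case number of cuts needed to replace a tree with at most $N$ leaves that proves infeasibility with tolerance $\delta$ is*

$$(1/\delta)^{\Theta(1+\log N/\log\log(1/\delta))}.$$

*For $\delta=N^{-a}$ with a fixed $a\ge1$, this is $N^{\Theta(\log N/\log\log N)}$.*

Thus cuts cannot simulate branching polynomially, even if the data and $1/\delta$ are polynomially bounded. On the other hand, a polynomially small tolerance limits the advantage of branching to a quasi-polynomial factor.

Both proofs use a maximum of affine functions in which every nearly maximal piece names a violated disjunction. Lowering the level of such a function produces cuts. Conversely, a sequence of cuts for our instances produces such a function. A related lowering of a bound on an auxiliary function is used by Bhardwaj and Narayanan [6] to bound the split rank. The lower bound follows the pattern of round elimination in communication complexity [12].

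**The structure of the paper.** Section 2 collects background. Section 3 turns search procedures for violated disjunctions into cuts. Section 4 constructs a short search procedure from a tree and proves Theorem 1. Section 5 proves Theorem 2.

**Notation and terminology.** The symbol $\log$ denotes the binary logarithm. A point *violates a disjunction* if both terms have positive violation there. For an edge $e$ of a branching tree, $f_e$ is the violation of its term. The other edge leaving the same node is the *sibling* $e'$ of $e$. A set of nodes of a rooted tree is an *antichain* if none of them is a proper descendant of another.

## 2 Preliminaries

### 2.1 The tolerance of a tree

Suppose a tree proves the bound $z$ in the usual sense, that is, with $\delta=0$. By LP duality, each leaf has multipliers $u_e\ge0$ on the edges of its path such that $cx+\sum_e u_ef_e(x)\ge z$ on $P$. If $\sum_eu_e\le U$ at every leaf, then the tree proves $z-U\delta$ with tolerance $\delta$.

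Similarly, certificates $\sum_eu_ef_e(x)\ge1$ with $\sum_eu_e\le U$ prove infeasibility with any tolerance below $1/U$. So the tolerance is governed by the size of the dual multipliers at the leaves.

### 2.2 Relative entropy

We use the following facts about the relative entropy $D(\mathbf Q\|\mathbf P)$, defined with natural logarithms, see [7].

- If $\mathbf Q$ is $\mathbf P$ conditioned on an event of probability $p$, then $D(\mathbf Q\|\mathbf P)=\ln(1/p)$.
- (Chain rule.) For a pair of random variables, $D$ equals the relative entropy of the first plus the expected relative entropy of the second given the first.
- (Superadditivity.) If $\mathbf P$ is a product measure, the relative entropies of the marginals of its factors sum to at most $D(\mathbf Q\|\mathbf P)$.
- (Pinsker's inequality.) The total variation distance is at most $\sqrt{D/2}$.

## 3 From search procedures to cuts

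Let $X=P$ if we wish to prove infeasibility, and $X=\{x\in P: cx<z\}$ if we wish to prove the bound $z$. Fix $0<\tau\le1$.

**Definition 2** A *query* is a finite list of affine functions with values in $[-1,1]$ on $P$. An *answer* is a member of the list. It is *admissible* at $x$ if its value at $x$ is within $\tau$ of the largest value on the list.

A *search procedure with $r$ queries* chooses each query as a function of the earlier answers. For every $x\in X$ and every sequence of answers admissible at $x$, it must stop after at most $r$ queries and output a disjunction violated by $x$.

**Lemma 1** *Suppose there is a search procedure with $r$ queries, each listing at most $\Pi$ functions. Put $\eta=(\tau/8)^r$. Then there are affine functions $\psi_1,\dots,\psi_p$ with $p\le\Pi^r$ and $|\psi_i|\le2$ on $P$, and indices $k_1,\dots,k_p\in\Gamma$, such that $\Psi=\max_i\psi_i$ satisfies*

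$$x\in X,\quad \psi_i(x)\ge\Psi(x)-\eta\quad\Longrightarrow\quad x\text{ violates disjunction }k_i. \tag{4}$$

**Proof** Consider all runs of the procedure, whether or not their answers are admissible. A run that has not stopped after $r$ queries is stopped there and given an arbitrary output. There are at most $\Pi^r$ runs.

Let $\alpha=\tau/8$. To a run with answers $\varphi_1,\varphi_2,\dots$ assign the function $\sum_j\alpha^{j-1}\varphi_j$ and the output of the run. This function has absolute value at most $8/7$ on $P$.

Suppose the $j$-th answer of run $i$ is not admissible at $x$. Replace it by an answer of maximum value at $x$, and complete the new run arbitrarily. The function of the new run exceeds $\psi_i$ at $x$ by more than

$$\alpha^{j-1}\tau-\frac{2\alpha^j}{1-\alpha}\ \ge\ \Big(8-\frac{16}7\Big)\alpha^j\ >\ \eta .$$

So under the hypothesis of (4), all answers of run $i$ are admissible at $x$, and its output is violated by $x$. □

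**Lemma 2** *Let $\psi_1,\dots,\psi_p$ satisfy (4) with $0<\eta\le1$, and let $|\psi_i|\le2$ on $P$.*

*(i) If $X=P$, then at most $10p/\eta$ cuts prove infeasibility.*

*(ii) Let $X=\{x\in P:cx<z\}$, and suppose $z-cx\le\Delta$ on the current relaxation, where $\Delta>0$. Then at most $10p/\eta$ further cuts prove $z-cx\le\Delta/2$.*

**Proof** For (ii) we use Algorithm 1.

> **Algorithm 1** Halving the gap
>
> **Require:** functions $\psi_i$ with indices $k_i$, margin $\eta$, bound $z$, current gap $\Delta$.
> **Ensure:** $z-cx\le\Delta/2$ on the relaxation.
>
> 1: $\nu:=10/\Delta$, $\beta:=12$.
> 2: **while** $\beta\ge2+\eta$ **do**
> 3: &emsp;For $i=1,\dots,p$, add the cut $\psi_i(x)+\nu(z-cx)\le\beta-\eta$ from disjunction $k_i$.
> 4: &emsp;$\beta:=\beta-\eta$.
> 5: **end while**

Whenever line 2 is reached, $\Psi(x)+\nu(z-cx)\le\beta$ holds on the relaxation. Let a point $x$ of the relaxation violate the $i$-th inequality in line 3. Since $\beta-\eta\ge2\ge\psi_i(x)$, we get $cx<z$, so $x\in X$. Moreover,

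$$\psi_i(x)>\beta-\eta-\nu(z-cx)\ge\Psi(x)-\eta.$$

By (4), $x$ violates disjunction $k_i$. Hence the inequality is a cut.

The loop is executed at most $10/\eta$ times and ends with $\beta<3$. Since $\Psi\ge-2$, we then have $\nu(z-cx)\le5$, as required.

For (i), take $\nu=0$, start with $\beta=2$, and repeat lines 3 and 4 until $\beta<-2$. The same argument shows that all inequalities are cuts, and the final relaxation is empty. □

## 4 Finding a violated disjunction with few queries

Fix a tree as in Theorem 1. Binary search on the tree would use about $\log N$ queries. To reach the optimal exponent, we have to save a factor of $\log\log(1/\delta)$. Put

$$\Lambda=\max\{256,\lceil\log(4/\delta)\rceil\},\qquad \kappa=\lceil\Lambda^{1/4}\rceil,\qquad K=2^{\lceil\sqrt\Lambda\rceil},$$

$$\gamma=2^{-\Lambda},\qquad \rho=2^{\lceil\Lambda/\kappa\rceil+1},\qquad \tau=\gamma\rho^{-\kappa}/4 .$$

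These choices give

$$\kappa\ge4,\quad 2^{-5\Lambda}\le\tau\le\gamma/\kappa,\quad \gamma\le\delta/4,\quad N+1\le2^\Lambda,\quad (K+1)^\kappa\le2^\Lambda,\quad \kappa=O(\log_\kappa K).$$

Fix $x\in X$, and assume that all answers are admissible at $x$. For an edge $e$, let $w_e=(f_e-f_{e'})/2$, so that $w_{e'}=-w_e$ and $|w_e|\le1$ on $P$. Call $e$ *open* if $w_e(x)\le\gamma$.

A *test tree* is a binary tree in which the two edges leaving each internal node are labeled by a pair of sibling edges of the given tree. To *evaluate* it means to find a leaf whose path has only open edges.

### 4.1 Searching a list of edges

Consider a list of at most $N$ edges, divided into consecutive *segments*. A *list search* must do one of two things:

- establish that all edges of the list are open; or
- return an edge whose sibling is open, such that all edges in earlier segments are open.

**Lemma 3** *Given at most $\kappa$ groups of at most $K$ edges each, one query with at most $2^\Lambda$ functions does the following. For each group, it either establishes that all its edges are open, or returns one of its edges whose sibling is open.*

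**Proof** List all functions $\kappa^{-1}\sum_l\varphi_l$, where $\varphi_l$ is either zero or $w_e$ for an edge $e$ of group $l$. There are at most $(K+1)^\kappa$ of them. In an admissible answer, each $\varphi_l(x)$ is within $\kappa\tau\le\gamma$ of its largest possible value, which is nonnegative.

If zero was chosen for group $l$, all edges of this group are open. If $w_e$ was chosen, then $w_e(x)\ge-\gamma$, so $e'$ is open. □

In particular, one query evaluates a test tree with at most $\kappa$ leaves. One query also performs a list search on at most $\kappa$ segments of at most $K$ edges each. Longer segments need a different method.

**Lemma 4** *A list search on at most $K$ segments can be performed with $O(\log_\kappa K)$ queries, each listing at most $2^\Lambda$ functions.*

**Proof** For consecutive blocks of edges $B_1,\dots,B_s$ with $s\le\kappa$, the *weighted query* lists the constant $2\tau$ and the functions $\rho^{-l}w_e$ for $e\in B_l$, $1\le l\le s$.

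If the answer is the constant, then $w_e(x)\le3\tau\rho^\kappa\le\gamma$ for all edges in the blocks, so these edges are open.

If the answer belongs to an edge $e\in B_l$, then $\rho^{-l}w_e(x)\ge\tau$. Thus $w_e(x)\ge\tau$, and $e'$ is open. Also, every listed function is at most $2\rho^{-l}w_e(x)$ at $x$. Therefore

$$w_{\tilde e}(x)\le\frac2\rho\,w_e(x)\le2^{-\Lambda/\kappa}w_e(x)\qquad\text{for all }\tilde e\in B_1\cup\dots\cup B_{l-1}. \tag{5}$$

We maintain a range $J$ of consecutive segments such that all edges before $J$ are open. Initially $J$ is the whole list. In each *phase*, we divide $J$ into at most $\kappa$ blocks of at most $\lceil|J|/\kappa\rceil$ segments, and ask the weighted query. Whenever the answer is an edge of $B_l$, we ask again for $B_1,\dots,B_{l-1}$. The phase ends when the answer is the constant.

If the phase found no edge, all edges up to the end of $J$ are open, and we stop. In the first phase this means that the whole list is open. In a later phase we return the last edge found, which lies in $J$.

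Otherwise, the block containing the last edge found becomes the new $J$. All edges before it are open. If it is a single segment, we stop and return that edge.

There are at most $\lceil\log_\kappa K\rceil$ phases. It remains to count the queries within them. Let $M(J)$ be the maximum of $w_e(x)$ over the edges of $J$. A phase that finds $a\ge1$ edges uses $a+1$ queries. By (5), its new range $J'$ satisfies

$$\tau\le M(J')\le2^{-(a-1)\Lambda/\kappa}M(J).$$

Initially $M(J)\le1$, and $\tau\ge2^{-5\Lambda}$. Hence the sum of $a-1$ over all such phases is at most $5\kappa$. The total number of queries is at most $2\lceil\log_\kappa K\rceil+5\kappa=O(\log_\kappa K)$. □

### 4.2 Shrinking a test tree

**Lemma 5** *Let $T$ be a test tree with $n$ leaves, and let $H$ be an integer with $2\le H\le n$. Evaluating one test tree with fewer than $H$ leaves, followed by one list search on at most $H$ segments with at most $n$ edges in total, reduces the evaluation of $T$ to that of a test tree with at most $2n/H$ leaves.*

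**Proof** Call a node *heavy* if its subtree has more than $n/H$ leaves. The root is heavy, and no leaf is. A *fork* is a node with two heavy children, and a *tip* is a heavy node with no heavy child. The subtrees of the tips are disjoint, so there are fewer than $H$ tips.

Form a test tree from the forks and tips by suppressing the other heavy nodes, and evaluate it. This gives a path in $T$ from the root to a tip, on which all edges leaving forks are open. Extend the path to a child $u$ of the tip.

List the other edges of the extended path from top to bottom. Give each listed edge a weight equal to the number of leaves below its sibling. Each weight is at most $n/H$, and the weights sum to less than $n$. Form segments greedily, closing a segment as soon as its weight reaches $n/H$. This gives at most $H$ segments, each of weight less than $2n/H$. Perform the list search.

If all listed edges are open, it suffices to evaluate the subtree of $u$, which has at most $n/H$ leaves.

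Otherwise the search returns an edge $e$ with $e'$ open. Take the edges of the segment of $e$ that precede $e$, and join them into a path. Keep their siblings and the subtrees below those siblings. At the end of the path, attach the subtree below $e'$. The resulting test tree $T'$ has fewer than $2n/H$ leaves.

The path in $T$ to a leaf of $T'$ consists of its path in $T'$, edges of the chosen path that leave forks, edges of earlier segments, and possibly $e'$. The edges of the last three kinds are open. Hence evaluating $T'$ evaluates $T$. □

### 4.3 Proof of Theorem 1

We may assume that the tree has more than one leaf, since otherwise no cuts are needed.

First consider a test tree with $n\le K$ leaves. While it has more than $\kappa$ leaves, apply Lemma 5 with $H=\kappa$. By Lemma 3, each application takes at most two queries. It divides the number of leaves by at least $\kappa/2\ge\sqrt\kappa$. So the tree is evaluated with $O(1+\log_\kappa n)$ queries.

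Now take the given tree. While it has more than $K$ leaves, apply Lemma 5 with $H=K$. By the preceding paragraph and Lemma 4, each application takes $O(\log_\kappa K)$ queries. It divides the number of leaves by at least $\sqrt K$, so there are $O(\log_KN)$ applications. Altogether, $O(1+\log_\kappa N)$ queries find a leaf whose path has only open edges.

Since $x\in X$ and the tree has tolerance $\delta$, some term on this path has violation greater than $\delta$. One more query, listing the violations on the path, returns an edge $e$ with $f_e(x)>\delta-\tau$. As $e$ is open,

$$f_{e'}(x)=f_e(x)-2w_e(x)>\delta-\tau-2\gamma>0 .$$

Thus $x$ violates the disjunction at the upper end of $e$, and we output it.

We have obtained a search procedure with $r=O(\theta(N,\delta))$ queries of size at most $2^\Lambda$. Lemma 1 gives $p\le2^{\Lambda r}$ and $\eta\ge2^{-6\Lambda r}$. Since $\Lambda=O(\log(1/\delta))$, Lemma 2 proves (i), and $j$ applications of it prove (ii). □

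## 5 A matching lower bound

### 5.1 The instances

Fix integers $h\ge1$, $g\ge2$ and $q\ge1$. Let $T_1,T_2$ be two copies of a rooted tree of depth $h$, with roots $o_1,o_2$. A node of depth $j<h$ has $m_j$ children, where

$$m_j=2g^2\quad(0\le j\le h-2),\qquad m_{h-1}=2q+2 .$$

Let $n$ be the total number of nodes in the two trees. Note that $n\ge2^h$.

There is a variable $x_v$ for each node $v$, and $\chi_v$ denotes the corresponding unit vector. Let $p(v)$ be the parent of $v$, with $p(v)=v$ for a root. Let $s_v(x)$ be the sum of $x_u$ over the children $u$ of $v$, so that $s_v=0$ for a leaf.

For an integer $R\ge72n^4$, take $P=[-R,R]^n$ and the disjunctions

$$x_{o_1}\ge1\ \vee\ x_{o_2}\ge1, \tag{6}$$
$$x_v\le0\ \vee\ s_v(x)\ge x_{p(v)}\qquad\text{for every node }v, \tag{7}$$
$$x_v\le0\ \vee\ x_v\ge x_{p(v)}\qquad\text{for every non-root node }v. \tag{8}$$

A translation by $R$ in each coordinate puts this program in the form (2)–(3). Dividing all terms by $nR$ ensures $|f|\le1$ on $P$.

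**Proposition 1** *A tree with $2n$ leaves proves the infeasibility of (6)–(8) with tolerance $1/(2n^2R)$.*

**Proof** Branch on (6), and in branch $l$ *visit* $o_l$. A visit of $v$ starts by branching on (7) for $v$. The branch $x_v\le0$ is a leaf. In the other branch, we process the children $u$ of $v$ in turn by branching on (8) for $u$. On the side $x_u\ge x_v$ we visit $u$, and on the side $x_u\le0$ we pass to the next child. When no child remains, we have a leaf. Each node is visited once and contributes two leaves.

The stated tolerance allows each unscaled term to be violated by $\sigma=1/(2n)$. When a node $v$ of depth $j$ is visited, induction gives $x_v,x_{p(v)}\ge1-(j+1)\sigma$.

The first leaf of $v$ requires $x_v\le\sigma$. The second requires $1-(j+2)\sigma\le s_v(x)\le m\sigma$, where $m<n$ is the number of children of $v$. Since $j+2\le n$, both are impossible. □

Put $Q=R/(72n^4)\ge1$. The main work is to prove the following.

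**Proposition 2** *If $L$ $q$-fold cuts prove the infeasibility of (6)–(8), then*

$$L\ \ge\ \min\Big\{\tfrac34e^{g/800},\ \tfrac13Q^h\Big\}.$$

Fix such a sequence of cuts. We convert it into a convex function, and then descend through $T_1$. At each level we find points at which one piece of the function is closer to the maximum by a further factor of $Q$. At the bottom, one piece is nearly maximal at $q+1$ points that violate different disjunctions.

### 5.2 From cuts to a convex function

**Lemma 6** *After exchanging $T_1$ and $T_2$ if necessary, there are a point $x^0$ and affine functions $\psi_1,\dots,\psi_{i^*}$, with $i^*\le L$, that have the following properties. Write $\Psi=\max_i\psi_i$ and*

$$B=\{x^0+y:\ y\text{ is supported on }T_1\setminus\{o_1\},\ \|y\|_1\le R/6\}.$$

*(a) The point $x^0$ equals $6$ at $o_1$, $-6$ at $o_2$, $\pm R$ at one other node of $T_2$, and zero elsewhere.*

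*(b) $\Psi-\psi_{i^*}\le3$ on $B$.*

*(c) If $x\in B$ and $\Psi(x)-\psi_i(x)<1/L$, then for some $\lambda\in[1/4,1]$ the point $\lambda x$ violates one of the disjunctions chosen for cut $i$.*

**Proof** We work in the subspace $V=\{x:x_{o_1}+x_{o_2}=0\}$. Let $Z\subset P\cap V$ consist of the points

$$2\chi_{o_1}-2\chi_{o_2}\pm\tfrac R3\chi_v\quad(v\in T_2\setminus\{o_2\}),\qquad 2\chi_{o_2}-2\chi_{o_1}\pm\tfrac R3\chi_v\quad(v\in T_1\setminus\{o_1\}).$$

Its convex hull contains $\pm2(\chi_{o_1}-\chi_{o_2})$, and $\pm\frac R6\chi_v$ for every non-root $v$. So the origin is an interior point of $\operatorname{conv}Z$ relative to $V$.

Let $i^*$ index the first cut violated by a point of $Z$. On $V$, each earlier cut can be written as $\ell_i(x)\le1$ with $\ell_i$ linear. We take $\ell_i=0$ if the cut holds on all of $V$.

Write cut $i^*$ as $\alpha x\le\beta$, and let $a=\max_{x\in Z}\alpha x>\beta$. If $a>0$, put $\ell_{i^*}(x)=\alpha x/a$. Otherwise $\alpha$ vanishes on $V$ and the cut removes all of $V$. In that case let $\ell_{i^*}$ be any linear function with maximum 1 on $Z$. In both cases $\max_Z\ell_{i^*}=1$, and every $x\in V$ with $\ell_{i^*}(x)>1$ violates cut $i^*$.

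Choose $\hat x\in Z$ with $\ell_{i^*}(\hat x)=1$. By symmetry we may assume $\hat x_{o_1}=2$. Then $x^0=3\hat x$ satisfies (a), and $B\subset P\cap V$.

Each vector $\pm y$ in the definition of $B$ lies in $\operatorname{conv}Z$, so $|\ell_i(y)|\le1$. Hence on $B$ we have $\ell_i\le4$ for all $i\le i^*$, and $\ell_{i^*}\ge2$. Put $\psi_i=\ell_i-i/L$. Then $1\le\psi_{i^*}\le\Psi\le4$ on $B$, which gives (b).

Under the hypothesis of (c), we have $\ell_i(x)>\Psi(x)\ge1$. For $l<i$ we also have

$$\ell_i(x)>\ell_l(x)+(i-l-1)/L\ge\ell_l(x).$$

Define $\lambda$ by $1/\lambda=\max\{1,\ell_1(x),\dots,\ell_{i-1}(x)\}\in[1,4]$. The point $\lambda x$ lies in $P$, satisfies the first $i-1$ cuts, and violates cut $i$. So it violates a disjunction chosen for cut $i$. □

### 5.3 A lemma on product measures

Below we take convex combinations of points with different supports, which could create new violated disjunctions. The next lemma lets us keep one component free while confining every other component to a fixed line.

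**Lemma 7** *Let $\mu$ be a finitely supported distribution on a real vector space, invariant under $\xi\mapsto-\xi$. Let $|I|=g^2$, and let $W\subseteq(\operatorname{supp}\mu)^I$ have product measure at least $e^{-g/800}$. Then there are $u\in I$, vectors $\xi_l^\circ\in\operatorname{supp}\mu$ for $l\ne u$, and a set $\Omega'$ with $\mu(\Omega')\ge7/8$, such that the following holds. For each $\zeta\in\Omega'$, some average of two members of $W$ has component $\zeta$ at $u$, and a scalar multiple of $\xi^\circ_l$ at each $l\ne u$.*

**Proof** Take independent vectors $Y_l\sim\mu$ and independent uniform signs $\sigma_l$, for $l\in I$. The tuple $(\sigma_lY_l)_{l\in I}$ has the product distribution. Condition $(Y,\sigma)$ on the event that this tuple lies in $W$. All probabilities below refer to the conditioned law. Its relative entropy from the original law is at most $g/800$.

Partition $I$ into $g$ rows of size $g$. By the chain rule and superadditivity, some row $G$ has the following property: the law of $\sigma_G$ given $Y$ has expected relative entropy at most $1/800$ from the uniform law.

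Let $Y'=Y_{I\setminus G}$. The law of $Y_G$ given $Y'$ has expected relative entropy at most $g/800$ from $\mu^G$. So for some $u\in G$, the law of $Y_u$ given $Y'$ has expected relative entropy at most $1/800$ from $\mu$. By Pinsker's and Jensen's inequalities, both corresponding total variation distances have expectation at most $1/40$.

Call a value of $Y$ *good* if, given this value, more than three quarters of the sign vectors on $G$ have positive probability. For a value that is not good, the first distance is at least $1/4$. Hence $Y$ is good with probability at least $9/10$.

We can therefore fix a value of $Y'$ for which the conditional probability that $Y$ is not good, plus the second distance, is at most $1/10+1/40=1/8$. Let $\Omega'$ be the set of values of $Y_u$ that occur in good extensions of this $Y'$. Then $\mu(\Omega')\ge7/8$.

For $\zeta\in\Omega'$, take a good extension with $Y_u=\zeta$. More than half of the sign vectors on $G$ with $\sigma_u=1$ have positive probability. So two of them are opposite on $G\setminus\{u\}$. Extend both to sign vectors on $I$ of positive probability. This gives two members of $W$. Their average is $\zeta$ at $u$, zero on $G\setminus\{u\}$, and a multiple of $Y_l$ at each $l\notin G$. Take $\xi_l^\circ=Y_l$ for $l\notin G$, and choose the other $\xi^\circ_l$ arbitrarily. □

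### 5.4 Descending the tree

For each node $v$ of $T_1$, we define a distribution $\mu_v$ on vectors supported on the proper descendants of $v$. For a leaf, $\mu_v$ is concentrated at zero. For any other node, we draw as follows:

- with probability $1/2$, take $\pm\chi_u$, with a uniform child $u$ and a uniform sign;
- with probability $1/2$, take $\sum_u\xi_u$, summed over the children $u$, with independent $\xi_u\sim\mu_u$.

Each $\mu_v$ is invariant under negation. Every sample has entries in $\{0,\pm1\}$, and its support is an antichain.

**Definition 3** A *state of depth $j$*, where $0\le j\le h-1$, consists of a node $v\in T_1$ of depth $j$, an index $i\le i^*$, a number $t\ge4^{-j}R/(6n)$, an antichain $F\subset T_1$, a set $\Omega\subseteq\operatorname{supp}\mu_v$ with $\mu_v(\Omega)\ge7/8$, and points $x(\xi)\in B$ for $\xi\in\Omega$. We require:

- (S1) Every node of $F$ is a proper descendant of a sibling of some node on the path from $o_1$ to $v$.
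- (S2) The point $x(\xi)$ equals 6 on this path, agrees with $t\xi$ on the proper descendants of $v$, and is zero at all other nodes of $T_1$ outside $F$.
- (S3) $\Psi-\psi_i\le3Q^{-j}$ at every $x(\xi)$.

By Lemma 6, a state of depth zero is given by $v=o_1$, $i=i^*$, $t=R/(6n)$, $F=\emptyset$, $\Omega=\operatorname{supp}\mu_v$ and $x(\xi)=x^0+t\xi$.

Fix a state of depth $j$. Each vector $\pm\chi_u$, with $u$ a child of $v$, has probability $1/(4m_j)$. So at most $m_j/2$ of these vectors are missing from $\Omega$. Choose a set $I$ of exactly $m_j/2$ children such that $\pm\chi_u\in\Omega$ for all $u\in I$.

Let $\bar x$ be the average of the $m_j$ points $x(\pm\chi_u)$, $u\in I$. It vanishes on the proper descendants of $v$. Put

$$S=\operatorname{conv}\{x(\xi):\xi\in\Omega\}\subseteq B,\qquad \varepsilon=6/t .$$

Since $4^j\le n^2$ and $m_j\le n$, we have $2m_j\varepsilon\le72n^4/R=1/Q$. In particular, $\varepsilon\le1/2$.

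**Lemma 8** *Suppose $\psi_{i'}=\Psi$ at some point $(\bar x+y^0)/2$ with $y^0\in S$. Let $u\in I$, and let $y\in S$ satisfy $\psi_{i'}(y)=\Psi(y)$. Then $\Psi-\psi_{i'}\le3Q^{-j-1}$ at the point $(1-\varepsilon)y+\varepsilon x(\chi_u)$.*

**Proof** Put $\omega=3Q^{-j}$. The affine function $\varphi=\psi_{i'}-\psi_i$ is at most $\omega$ on $S$ by (S3), and it is nonnegative at $(\bar x+y^0)/2$. This point is a convex combination of $x(\chi_u)$, with weight $1/(2m_j)$, and a point of $S$. Hence $\varphi(x(\chi_u))\ge-(2m_j-1)\omega$.

It follows that at $x(\chi_u)$,

$$\Psi-\psi_{i'}=(\Psi-\psi_i)-\varphi\le2m_j\omega .$$

The function $\Psi-\psi_{i'}$ is convex and vanishes at $y$. So its value at the stated point is at most $2m_j\omega\varepsilon\le\omega/Q$. □

**Lemma 9** *Let $L\le\frac34e^{g/800}$ and $j\le h-2$. If there is a state of depth $j$, then there is a state of depth $j+1$.*

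**Proof** Consider the tuples $(\xi_u)$, indexed by the children of $v$, whose sum $\xi$ lies in $\Omega$. They have product measure at least $3/4$. To each of them assign the point $y(\xi)=(\bar x+x(\xi))/2$.

For some index $i'$, the tuples with $\psi_{i'}(y(\xi))=\Psi(y(\xi))$ have measure at least $3/(4L)\ge e^{-g/800}$. By averaging, we can fix the components outside $I$ so that the remaining set $W$ of tuples still has at least this measure.

Here $|I|=g^2$, and the distributions $\mu_u$ are copies of one another. Apply Lemma 7 to obtain $u\in I$ and $\Omega'$. Every child $l\ne u$ of $v$ now has a fixed vector $\xi^\circ_l$, which comes either from the averaging or from the lemma.

For $\zeta\in\Omega'$, let $y'(\zeta)$ be the average of the two points $y(\xi)$ supplied by Lemma 7. Since $\Psi-\psi_{i'}$ is convex and nonnegative, it vanishes at $y'(\zeta)$. Put

$$x'(\zeta)=(1-\varepsilon)y'(\zeta)+\varepsilon x(\chi_u)\in B .$$

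By Lemma 8, these points satisfy (S3) at depth $j+1$ with index $i'$. Their coordinates are as follows:

- They equal 6 on the path to $v$, and $\varepsilon t=6$ at $u$.
- They vanish at the other children of $v$.
- Below $u$ they agree with $t'\zeta$, where $t'=(1-\varepsilon)t/2\ge t/4$.
- Below any other child $l$ they are multiples of $\xi_l^\circ$.
- They vanish at all remaining nodes of $T_1$ outside $F$.

Let $F'$ be the union of $F$ and the supports of the $\xi_l^\circ$. It is an antichain, and (S1) and (S2) hold for $u$, $t'$ and $F'$. □

**Proof of Proposition 2** Assume $L\le\frac34e^{g/800}$. By Lemma 9 there is a state of depth $h-1$. Its set $I$ consists of $q+1$ leaves. Choose $i'$ with $\psi_{i'}(\bar x)=\Psi(\bar x)$. Cut $i'$ uses at most $q$ disjunctions, so for some $u\in I$ it does not use disjunction (7) for $u$. Put

$$x^*=(1-\varepsilon)\bar x+\varepsilon x(\chi_u)\in B.$$

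Lemma 8, with $y^0=y=\bar x$, gives $\Psi(x^*)-\psi_{i'}(x^*)\le3Q^{-h}$.

On $T_1$, the point $x^*$ equals 6 along the path from $o_1$ to $u$, and it vanishes off this path except on $F$. On $T_2$ it agrees with $x^0$. We claim that for every $\lambda\in[1/4,1]$, the point $\lambda x^*$ satisfies all disjunctions other than (7) for $u$.

Disjunction (6) holds because $6\lambda\ge1$. Disjunctions (7) and (8) hold at every node with a nonpositive value. The nodes that may have a positive value are of two kinds.

- A node on the path has the same value as its parent. Unless it is $u$, the sum over its children has this value too, by (S1). So the required second terms hold.
- Consider a node of $F$, or the non-root node of $T_2$ at which $x^0$ is nonzero. All its children have value zero, and its parent has a nonpositive value. If its own value is positive, the second terms of (7) and (8) hold.

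This proves the claim. In particular, $\lambda x^*$ satisfies all disjunctions chosen for cut $i'$. By Lemma 6(c), we must have $3Q^{-h}\ge1/L$. □

### 5.5 Proof of Theorem 2

Put $\Lambda=\log(1/\delta)$, $q=\lfloor\sqrt N\rfloor$ and $g=\lceil400\Lambda^2\rceil$. Let $h\ge1$ be the largest integer with $(2g^2)^{h-1}\le N^{1/4}$. Then $h\le\Lambda$, and

$$h\ \ge\ \max\Big\{1,\ \frac{\log N}{4\log(2g^2)}\Big\}=\Omega(\theta(N,\delta)).$$

For large $N$, we have $n\le2N^{1/4}(2q+4)\le N/2$. Let $R=\lfloor1/(2n^2\delta)\rfloor$, so that $R\ge1/(N^2\delta)$. Since $\delta\le N^{-14}$,

$$Q=\frac{R}{72n^4}\ \ge\ \frac1{5N^6\delta}\ \ge\ \delta^{-1/2}.$$

In particular, $R\ge72n^4$.

The program has $n$ variables and $2n-1$ disjunctions. After translation, its right-hand sides are integers of absolute value at most $nR+1\le1/\delta$. This gives (i), and Proposition 1 gives (ii).

Finally, $e^{g/800}\ge2^{\Lambda^2/2}\ge\delta^{-h/2}$. By Proposition 2, every sequence of $q$-fold cuts that proves infeasibility has length at least $\frac13\delta^{-h/2}\ge\delta^{-h/4}$. This gives (iii). □

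## 6 Final remarks

The lower bound also applies to proving a bound for a feasible program. Add a variable $y\in[0,2]$, replace (6) by $x_{o_1}\ge y\vee x_{o_2}\ge y$, and maximize $y$. The optimum is 0 and the LP value is 2. The tree of Proposition 1 proves $y\le1/2$ with half the previous tolerance. Any sequence of cuts that proves $y\le3/4$ restricts, on the hyperplane $y=1$, to a proof of infeasibility of (6)–(8). So Proposition 2 applies to it.

Theorem 1 remains true if the tree also branches on arbitrary hyperplanes, that is, on $ax\le a_0\vee ax\ge a_0$, with these terms scaled and relaxed like the others. Cuts from such disjunctions are redundant and can be dropped. The proof also works for any compact convex relaxation $P$.

Our results concern the existence of short sequences of cuts in the original variables. The cuts of Theorem 1 need not separate the current LP optimum, and need not come from a simplex tableau. We have not determined the corresponding worst case for a procedure such as that of [11]. The instances of Theorem 2 use non-parallel hyperplanes, so that theorem says nothing about split cuts for integer programs. We also do not know the exact worst case for tolerances much larger than $1/N$, where Theorem 1 can be applied with $\delta=1/N$.
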